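# Private Learning from Positive Examples

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning from positive examples under approximate differential privacy. The learner sees only points of an unknown concept, and must output a subset of that concept which covers most of the distribution. We prove that a class is privately learnable in this sense if and only if its positive star number $s$ and its Littlestone dimension are both finite. When $D$ bounds the Littlestone dimensions of the class and its dual, the optimal worst-case sample complexity is $sD\log(1/\delta)/(\alpha\varepsilon)$, up to one logarithmic factor. Learning from positive examples alone costs about $s$ examples, and privacy alone costs at most about $D$. Imposing both requirements can therefore multiply the two costs.

## 1 Introduction

Many datasets record only what is valid, such as sentences that were written or transactions that were approved. Learning from such data goes back to Valiant [Val84] and Natarajan [Nat87]. A learner receives independent examples from an unknown concept $c$ in a class $\mathcal H$. It must output a set that covers most of the distribution and contains no point outside $c$. In generative terms, the output should have high recall and no hallucinations.

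Without privacy, this problem is well understood. The learner outputs the *closure* of the sample, which is the intersection of all concepts containing it. The number of examples needed is governed by the *positive star number*. This is the largest size of a set of points in which each point can be excluded by a concept that keeps all the others.

The closure can expose individual examples. For intervals, it reveals the minimum and maximum of the sample. Differential privacy (DP) [DMNS06] rules out such disclosures. With labeled examples, a class is learnable under approximate DP exactly when its Littlestone dimension is finite [ALMM19, BLM20], and nearly linearly many examples in this dimension suffice [MY26].

These two theories do not combine directly. A private PAC learner that is given only positive examples may output the entire domain. Intersecting its output with the closure removes the false positives, but can destroy privacy. Private algorithms that stay inside the closure are known for particular classes, such as rectangles and linear subspaces. To our knowledge, the general question has remained open:

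> *Which classes can be learned privately from positive examples, and how many examples are needed?*

### 1.1 Main Results

We work over a countable domain and allow infinite classes. We write $\alpha$ for the error, $\beta$ for the failure probability, and $(\varepsilon,\delta)$ for the privacy parameters. Throughout, $0<\alpha,\beta,\delta\le1/2$ and $0<\varepsilon\le1$. Our first result identifies the learnable classes.

**Theorem 1.1.** *A class is privately learnable from positive examples if and only if its positive star number and its Littlestone dimension are both finite.*

The main work is quantitative. The next two theorems determine the worst-case sample complexity up to a single logarithmic factor.

**Theorem 1.2.** *Let $s,D\ge1$. Suppose that $\mathcal H$ has positive star number at most $s$, and that $\mathcal H$ and its dual have Littlestone dimension at most $D$. Then $\mathcal H$ has an $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-learner using*
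$$
O\left(\frac{sD\log(1/\delta)}{\alpha\varepsilon}\cdot\log\frac{sD}{\alpha\beta\varepsilon\delta}\right)
$$
*positive examples. Its output is contained in the target with probability one.*

**Theorem 1.3.** *For all integers $s,D\ge2$, there is a class satisfying the assumptions of Theorem 1.2 with the following property. If $\alpha,\beta\le1/4$ and $\delta\le(\varepsilon/(20D))^2$, then every $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-learner for the class needs*
$$
\Omega\left(\frac{sD\log(1/\delta)}{\alpha\varepsilon}\right)
$$
*positive examples.*

For fixed accuracy and $\varepsilon$, this class can be learned from $O(s)$ positive examples without privacy, and from $\widetilde O(D)$ labeled examples with privacy [MY26]. The product appears only when both requirements are imposed.

The Littlestone dimension of the dual can be much larger than that of the class. A second algorithm avoids it, at the price of at most another factor of $s$.

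**Theorem 1.4.** *Let $s,d\ge1$. If $\mathcal H$ has positive star number at most $s$ and Littlestone dimension at most $d$, then the conclusion of Theorem 1.2 holds with sample size*
$$
O\left(\frac{sd\,(s+\log(1/\delta))}{\alpha\varepsilon}\cdot\log\frac{sd}{\alpha\beta\varepsilon\delta}\right).
$$

Both algorithms output intersections of concepts, and both are information-theoretic. We make no claim about their running time.

### 1.2 Related Work

**Learning from Positive Examples.** Learning with one-sided error was studied by Natarajan [Nat87] and Kivinen [Kiv95], and the closure algorithm by Helmbold, Sloan, and Warmuth [HSW90]. Hanneke [Han24] relates the VC dimension of the intersection closure to a centered star number, which differs from our parameter by at most one. Private algorithms that stay inside the closure include those for interior points [BNSV15], rectangles [SS21, CLNSS23], set union [GGK+20], and linear spans [KMM+25]. Each uses the structure of its particular class.

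**Private Learning.** Polynomial bounds in the Littlestone dimension $d$ were obtained through irreducibility [GGKM21, Lyu25]. Moran and Yan [MY26] reduced the dependence to $O(d\log d)$ with a rank-based method. Our ranks and nets belong to this line of work. We give a self-contained construction because we need every discarded hypothesis to be charged to one of its own subsets. Our privacy accounting follows the analysis of private set cover [GLM+10].

Stemmer and Tsfadia [ST26] proved an $\Omega(d\log d)$ lower bound for private PAC learning at VC dimension two. Dharangutte and Sanyal [DS26] proved lower bounds by packing independent classes. For constant $s$, Theorem 1.3 is of the same kind as the result of [ST26]. Its additional content is the product $sD$, with the star number and both Littlestone dimensions controlled at once.

**Private Generation.** Language generation [KM24] also asks for an output inside the target, but does not require it to cover the distribution. Wang and Ye [WY26] characterize private uniform generation. They intersect the closures obtained by deleting a few examples, and control this *robust closure* through a Helly property. The stopping step of our main algorithm releases a weighted version of their robust closure, and we bound its loss by the same kind of Helly argument.

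## 2 Technical Overview

Call a point *safe* if it lies in the closure of the sample. Its *depth* is the smallest number of examples missed by a concept that excludes it, so the safe points are those of positive depth. The learner must release a set of safe points that contains almost all the examples.

### 2.1 Upper Bound

**Pins and cuts.** Fix a window of depths bounded away from zero. If no point has its depth in this window, then the set of deeper points is stable and can be released. Otherwise, we select a point $x$ in the window and a concept $c$ that excludes $x$ while missing few examples. We *pin* $x$ by discarding all concepts that exclude it. This keeps the target, because $x$ is safe. We then *cut* the domain down to $c$.

Later cuts contain $x$, and later pins lie in $c$. The selected pairs therefore form a star, and the process ends after at most $s$ cuts.

**Paying for privacy once.** Composition over the rounds would cost an additional factor of $\sqrt s$. To avoid this, we replace depth by a soft minimum and sample the cut from the corresponding exponential weights. The influence of an example on a round is then proportional to the probability that the round removes it. These probabilities sum to $O(\log(1/\delta))$ before the example is removed, except with probability $\delta$.

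**Nets.** Exponential weights cannot be placed directly on an infinite class. We assign each closed set a rank, and discard it when a nearby subset has higher rank and a comparable score. The surviving sets form a finite net. The net depends on the data, but the sets that enter or leave it on a neighboring dataset have negligible relative weight. We build one net for cuts and another, in the dual class, for pins.

### 2.2 Lower Bound

We construct a partial order with $m$ levels, together with a family of chains in which any one element can be replaced in many ways. Two alternatives at one level force the element at the next level into their closure. Consequently, a valid output that meets the input chain singles out one of its elements, which privacy forbids.

The order comes from a graph with no short induced cycles other than triangles. This keeps its star number at most two. We then combine $k$ copies so that each concept restricts only one copy. The two Littlestone dimensions stay at most $m+1$, but a learner must solve most copies, since positive examples do not reveal which one is restricted.

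## 3 Preliminaries

Let $\mathcal X$ be countable and let $\mathcal H\subseteq2^{\mathcal X}$. A set is *closed* if it is an intersection of concepts, where the empty intersection is $\mathcal X$. We write $\langle A\rangle$ for the smallest closed set containing a set or sequence $A$. For a dataset $S$, let $\operatorname{miss}_S(F)$ be the number of its entries outside $F$. We write $\log$ for $\log_2$.

### 3.1 Learning from Positive Examples

**Definition 3.1 (Learner).** A randomized algorithm $\mathcal A:\mathcal X^n\to2^{\mathcal X}$ is an $(\alpha,\beta)$-learner for $\mathcal H$ if, for every $c\in\mathcal H$ and every distribution $\mu$ on $c$,
$$
\Pr_{S\sim\mu^n,\ h\sim\mathcal A(S)}\big[h\subseteq c\ \text{ and }\ \mu(c\setminus h)\le\alpha\big]\ge1-\beta .
$$

**Definition 3.2 (Positive Star Number).** A star of size $k$ consists of points $x_1,\dots,x_k$ and concepts $c_1,\dots,c_k$ such that $x_i\in c_j$ exactly when $i\ne j$. The positive star number is the supremum of the sizes of stars.

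The Littlestone dimension $\operatorname{Ldim}(\mathcal U)$ of a family of sets is the supremum of the depths of complete binary trees of membership queries in which every branch is realized by a member of $\mathcal U$. We set $\operatorname{Ldim}(\varnothing)=-1$. Let $\mathcal U_{x,1}$ and $\mathcal U_{x,0}$ denote the members that contain and omit $x$, respectively. We use two standard facts [Lit88].

- If $\operatorname{Ldim}(\mathcal U)\le k$ and $k\ge0$, then for every $x$, at least one of $\mathcal U_{x,0},\mathcal U_{x,1}$ has dimension at most $k-1$.
- The dimension is at most the mistake bound of any deterministic online learner.

For $P\subseteq\mathcal X$, let $P^\perp=\{c\in\mathcal H:P\subseteq c\}$. The *dual class* is $\mathcal H^*=\{\{x\}^\perp:x\in\mathcal X\}$, on the domain $\mathcal H$. It has the same positive star number as $\mathcal H$. The map $P\mapsto P^\perp$ is an inclusion-reversing bijection between the closed sets of $\mathcal H$ and those of $\mathcal H^*$.

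### 3.2 Differential Privacy

**Definition 3.3 (Differential Privacy [DMNS06]).** An algorithm $\mathcal A$ is $(\varepsilon,\delta)$-differentially private if $\Pr[\mathcal A(S)\in E]\le e^\varepsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ and all $S,S'\in\mathcal X^n$ differing in one entry.

Privacy is required whether or not the dataset lies in a concept. We call $\mathcal H$ *privately learnable from positive examples* if, for all $\alpha,\beta$ and all sufficiently large $n$, it has a $(0.1,n^{-3})$-differentially private $(\alpha,\beta)$-learner with sample size $n$.

The following lemma is the accounting step from private set cover.

**Lemma 3.4 (cf. [GLM+10]).** *Let $E_1,E_2,\dots$ be events adapted to a filtration $(\mathcal F_i)$, and let $p_i=\Pr[E_i\mid\mathcal F_{i-1}]$. Let $\tau$ be the first index at which $E_i$ occurs, or $\infty$ if there is none. Then $\Pr[\sum_{i\le\tau}p_i>1+u]\le e^{-u}$ for every $u\ge0$.*

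*Proof.* Since $(1-p)e^p\le1$, the process $\mathbf 1[\tau>k]\exp(\sum_{i\le k}p_i)$ is a nonnegative supermartingale starting at $1$. On the event in question it exceeds $e^u$ at some time. Apply the maximal inequality. ∎

## 4 Stars and the Helly Property

The star number bounds how many sets are needed to describe an intersection, and how many points are needed to describe a closure. The Ramsey step below is the one used for the eluder dimension in [LKFS22].

**Lemma 4.1.** *Suppose that a class has positive star number at most $s$ and finite Littlestone dimension.*

1. *Every family of closed sets has a subfamily of size at most $s$ with the same intersection.*
2. *Every set $A$ has a subset of size at most $s$ with the same closure.*
3. *The family of closed sets has VC dimension at most $s$.*

*Proof.* There is no infinite sequence of pairs $(x_k,c_k)$ with $x_k\notin c_k$ and $x_k\in c_l$ for all $l<k$. Indeed, by Ramsey's theorem we could assume that the incidences with $l>k$ all hold or all fail. The first case gives an infinite star. The second gives infinitely many thresholds, and hence infinite Littlestone dimension. The same argument applies with $l<k$ and $l>k$ exchanged.

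For (1), suppose that no finite subfamily suffices. Then we can choose members $F_1,F_2,\dots$ and points $x_k\in\bigcap_{l<k}F_l\setminus F_k$. Concepts $c_k\supseteq F_k$ omitting $x_k$ give a forbidden sequence. So there is a minimal finite subfamily with the same intersection. Each of its members omits a point lying in all the others. Enlarging each member to a concept that omits its point gives a star.

For (2), suppose that no finite subset suffices. Choose $x_k\in A\setminus\langle x_1,\dots,x_{k-1}\rangle$ and a concept $c_k$ that contains the earlier points and omits $x_k$. This is again a forbidden sequence. In a minimal finite generating set, each point is omitted by a concept containing the others, so the set forms a star.

For (3), each point of a shattered set is omitted by a closed set, and hence by a concept, that contains the other points. ∎

## 5 Upper Bound

We first prove a guarantee for every dataset. Generalization is handled in Section 5.6.

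**Theorem 5.1.** *Under the assumptions of Theorem 1.2, for every $n$ there is an $(\varepsilon,\delta)$-differentially private algorithm that maps each $S\in\mathcal X^n$ to a closed set $h\subseteq\langle S\rangle$. With probability at least $1-\beta$,*
$$
\operatorname{miss}_S(h)=O\left(\frac{sD\log(1/\delta)}{\varepsilon}\log\frac{nsD}{\beta\varepsilon\delta}\right).
$$

In Sections 5.1 and 5.2, $\mathcal C$ is any class, possibly empty, with positive star number at most $s$ and Littlestone dimension at most $D$. Closed sets refer to $\mathcal C$.

### 5.1 Ranks and Cells

For sets $F$ and $N$, let $\mathcal C[F,N]=\{c\in\mathcal C:F\subseteq c,\ c\cap N=\varnothing\}$.

**Definition 5.2 (Rank and Cell).** The rank $r(F)$ of a closed set $F$ is the least integer $j\ge-1$ for which there is a set $N$, disjoint from $F$, with
$$
|N|\le D-j\qquad\text{and}\qquad\operatorname{Ldim}(\mathcal C[F,N])\le j .
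$$
Fix such a set $N(F)$. The cell of $F$ consists of the closed sets that contain $F$ and are disjoint from $N(F)$.

Taking $N=\varnothing$ shows that $r(F)\le D$. Every concept has nonnegative rank, because $c\in\mathcal C[c,N]$ whenever $N$ is disjoint from $c$. Every member of the cell of $F$ has rank at most $r(F)$, as witnessed by $N(F)$. Ranks and cells depend only on $\mathcal C$.

**Lemma 5.3.** *Let $\mathcal U$ be a nonempty family of closed sets of rank $j\ge0$. Then $\operatorname{Ldim}(\mathcal U)\le D-j$. If $\mathcal U$ lies in the cell of $F$, then $\operatorname{Ldim}(\mathcal U)\le r(F)-j$.*

*Proof.* For the second claim, suppose that $\mathcal U$ shatters a tree of depth $k=r(F)-j+1$. Start from $\mathcal C[F,N(F)]$ and descend the tree, always taking an answer that lowers the bound on the Littlestone dimension by one. The class at the end of this branch has dimension at most $j-1$.

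Let $E\in\mathcal U$ realize the branch. Let $N$ consist of $N(F)$ and the points answered negatively. Then $N$ is disjoint from $E$, and $|N|\le D-r(F)+k=D-(j-1)$. Moreover, $\mathcal C[E,N]$ is contained in the class at the end of the branch. Hence $r(E)\le j-1$, a contradiction.

For the first claim, run the same argument from $\mathcal C[\varnothing,\varnothing]$, with $D$ in place of $r(F)$. ∎

### 5.2 Stable Nets

**Definition 5.4 (Score).** A bounded real function $f$ on closed sets is an $M$-score if it has the following two properties.

- If $F\subseteq E$, then $f(F)\ge f(E)$.
- Let $K$ be closed, and let $\mathcal U$ be a finite nonempty family of closed sets with $f(E)\le f(K)-1$ for all $E\in\mathcal U$. Then some point outside $K$ belongs to at least $|\mathcal U|/M$ members of $\mathcal U$.

Given a score $f$, say that $F$ *shields* $E$ if $E$ lies in the cell of $F$, $r(F)>r(E)$, and
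$$
f(F)\le f(E)+2\big(r(F)-r(E)\big).
$$
The *net* $\mathcal N_f$ is built by going through $j=D,D-1,\dots,0$. At stage $j$, we keep every closed set of rank $j$ that is not shielded by a set kept earlier. Put $b=s+D+2+M$.

**Lemma 5.5.** *Let $\mathcal U\subseteq\mathcal N_f$ be a nonempty family of sets with a common rank $j$ and with scores in an interval $[a,a+1]$. Then $|\mathcal U|\le b^{\operatorname{Ldim}(\mathcal U)}$.*

*Proof.* It suffices to treat finite $\mathcal U$. We use induction on $k=\operatorname{Ldim}(\mathcal U)$. If $k=0$, then $|\mathcal U|=1$. For $k\ge1$, define
$$
B=\{x:\operatorname{Ldim}(\mathcal U_{x,0})<k\},\qquad K=\langle B\rangle .
$$
By induction, a point of $B$ is omitted by at most $b^{k-1}$ members of $\mathcal U$, and a point outside $B$ belongs to at most $b^{k-1}$ members.

If $f(K)\ge a+2$, then some point outside $K$ belongs to at least $|\mathcal U|/M$ members. Thus $|\mathcal U|\le Mb^{k-1}\le b^k$.

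Now assume $f(K)<a+2$. We find a closed set $F$ whose cell contains $K$ and at most one member of $\mathcal U$. There are two cases.

- If $r(K)\le j$, take $F=K$ and apply Lemma 5.3.
- If $r(K)>j$, take $F=K$ when $K$ is kept, and otherwise take a kept set that shields $K$. Then $f(F)\le f(K)+2(r(F)-r(K))\le a+2(r(F)-j)$. So $F$ would shield any member of $\mathcal U$ in its cell, and there can be none.

By Lemma 4.1, $K$ is the closure of at most $s$ points of $B$. A member of $\mathcal U$ outside the cell of $F$ either omits one of these points or contains a point of $N(F)$. The set $N(F)$ has at most $D+1$ points, all outside $K$. Hence $|\mathcal U|\le1+(s+D+1)b^{k-1}\le b^k$. ∎

Fix $\kappa\in(0,1]$, and put $q=64b/\kappa$ and $W=2q^D$. Let $\varphi:\mathbb R\to(0,\infty)$ be such that $\log\varphi$ is $1$-Lipschitz. The *net measure* of $f$ and $\varphi$ is supported on $\mathcal N_f$ and given by
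$$
w_f(F)=q^{r(F)}\varphi(f(F)).
$$

**Lemma 5.6.** *Net measures have the following properties.*

1. *(Size.) For every $a$, the sum of $q^{r(F)}$ over the sets $F\in\mathcal N_f$ with $f(F)\in[a,a+1]$ is at most $W$. In particular, $\mathcal N_f$ is finite.*
2. *(Covering.) Every concept $c$ contains some $F\in\mathcal N_f$ with $w_f(F)\ge\varphi(f(c))$.*
3. *(Stability.) Let $f,f'$ be $M$-scores with $|f-f'|\le1$ everywhere. Let $\mathcal D$ be a family of closed sets that contains all closed subsets of its members. Then $w_f(\mathcal D\setminus\mathcal N_{f'})\le\kappa\,w_{f'}(\mathcal D)$.*

*Proof.* For (1), Lemmas 5.3 and 5.5 bound the sum by $\sum_{j=0}^Dq^jb^{D-j}\le2q^D$.

For (2), take $F=c$ if $c$ is kept. Otherwise, a kept set $F\subseteq c$ shields it. With $t=r(F)-r(c)\ge1$, we have $0\le f(F)-f(c)\le2t$. Therefore $w_f(F)\ge(q/4)^t\varphi(f(c))\ge\varphi(f(c))$.

For (3), each $E\in\mathcal D\cap(\mathcal N_f\setminus\mathcal N_{f'})$ is shielded, with respect to $f'$, by some $F\in\mathcal N_{f'}$. Charge $E$ to $F$. Since $F\subseteq E$, we have $F\in\mathcal D$. If $r(F)-r(E)=t$, then
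$$
f'(F)-2t-1\le f(E)\le f'(F)+1 .
$$
By Lemmas 5.3 and 5.5, at most $(2t+2)b^t\le(4b)^t$ sets with this rank difference are charged to $F$. Each has weight at most $2^{2t+1}q^{-t}w_{f'}(F)\le(8/q)^tw_{f'}(F)$. The total charged to $F$ is thus at most $w_{f'}(F)\sum_{t\ge1}(\kappa/2)^t\le\kappa\,w_{f'}(F)$. ∎

We use one score on the class and one on its dual. For a finitely supported measure $\nu$ on closed sets and any subset $P$ of the domain, define
$$
Z_\nu(P)=\nu(\{F:P\not\subseteq F\}).
$$
Note that $Z_\nu(P)=Z_\nu(\langle P\rangle)$.

**Lemma 5.7.** *If $A$ has at most $n$ entries, then $\operatorname{miss}_A$ is an $n$-score for $\mathcal C$. For every $\zeta>0$, the map $P^\perp\mapsto\log(\zeta+Z_\nu(P))$ is a $2$-score for $\mathcal C^*$.*

*Proof.* Boundedness and monotonicity are immediate. A set with fewer misses than $K$ contains an entry of $A$ outside $K$. The first claim follows by the pigeonhole principle.

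For the second, let $K$ be closed in $\mathcal C$. Let $\mathcal U$ be a finite nonempty family of closed sets $P$ with $\zeta+Z_\nu(P)\le(\zeta+Z_\nu(K))/2$. Then $Z_\nu(K)>0$ and $Z_\nu(P)\le Z_\nu(K)/2$. Among the sets $F$ with $K\not\subseteq F$, those containing a given $P\in\mathcal U$ therefore carry at least half of the $\nu$-mass. By averaging, one such $F$ contains at least half of the members of $\mathcal U$. Choose a concept $c\supseteq F$ with $K\not\subseteq c$. Then $c\notin K^\perp$, while $c\in P^\perp$ for at least half of the members $P$. ∎

### 5.3 Growing a Star

Fix $n$ and put $M=n+1$. With $b,q,W$ as above, set
$$
\eta=\frac{\varepsilon}{200\ln(12/\delta)},\qquad
\kappa=\frac{\eta\delta\beta}{100(s+1)},\qquad
\Lambda=\frac{4W}{\kappa^2},\qquad
T=\frac1\eta\ln\frac{nW\Lambda^2}{\kappa}.
$$

**Algorithm 1.** The input is a dataset $S$ with at most $n$ entries. Start with the domain $G=\mathcal X$ and the class $\mathcal C=\mathcal H$, and repeat the following round.

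1. Let $A$ consist of the entries of $S$ in $G$. Let $\nu$ be the net measure for $\mathcal C$ with score $\operatorname{miss}_A$ and $\varphi(t)=\Lambda e^{-\eta t}$. Write $Z=Z_\nu$.
2. Let $\omega$ be the net measure for $\mathcal C^*$ with score $\log(1/\Lambda+Z(P))$ and $\varphi(t)=2^{-|t|}$. View $\omega$ as a measure on the closed sets $P$ of $\mathcal C$. Put $\Omega=\kappa+\sum_P\omega(P)$.
3. Select *stop* with probability $\kappa/\Omega$, and each *pin* $P$ with probability $\omega(P)/\Omega$. On *stop*, exit with $O=\{x\in G:Z(\{x\})\le1\}$.
4. If $Z(P)=0$, *abort* and exit with $O=\varnothing$. Otherwise, select a *cut* $F$ among the sets with $P\not\subseteq F$, with probability $\nu(F)/Z(P)$.
5. Replace $\mathcal C$ by $\{c\cap F:c\in\mathcal C,\ P\subseteq c\}$, and replace $G$ by $F$.

After exiting, perform a final check. Return $\langle O\rangle$ if $O\subseteq\langle S\rangle$, and return $\langle\varnothing\rangle$ otherwise. These closures are taken in $\mathcal H$.

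The current class always consists of restrictions of concepts of $\mathcal H$. It therefore inherits the bounds on the star number and on both Littlestone dimensions, and both nets are well defined.

**Lemma 5.8.** *Algorithm 1 selects at most $s$ cuts.*

*Proof.* Let $(P_i,F_i)$ be the pair selected in round $i$, and choose $x_i\in P_i\setminus F_i$. The set $F_i$ is closed in the class of that round. Hence some $c_i\in\mathcal H$ contains $P_1,\dots,P_{i-1}$ and $F_i$, and omits $x_i$. For $j<i$, we have $x_j\in P_j\subseteq c_i$. For $j>i$, we have $x_j\in P_j\subseteq F_i\subseteq c_i$. The pairs $(x_i,c_i)$ thus form a star. ∎

**Lemma 5.9.** *On every input, each round aborts with probability at most $\kappa$. With probability at least $1-2(s+1)\kappa$, we have $O\subseteq\langle S\rangle$ and $\operatorname{miss}_S(O)\le2sT$.*

*Proof.* Call a pin *typical* if $1/\Lambda\le Z(P)<\Lambda$. Sum Lemma 5.6(1) over unit intervals of scores. The pins with $Z(P)\ge\Lambda$ have total weight at most $2W/\Lambda$, and so do the pins with $Z(P)<1/\Lambda$. Since $\Omega\ge\kappa$, a round selects an atypical pin with probability at most $4W/(\Lambda\kappa)=\kappa$. This also bounds the probability of aborting.

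The same lemma gives
$$
\nu(\{F:\operatorname{miss}_A(F)>T\})\le nW\Lambda e^{-\eta T}=\kappa/\Lambda. \tag{1}
$$
Given a typical pin, the cut therefore has more than $T$ misses with probability at most $\kappa$. So, with probability at least $1-2(s+1)\kappa$, all pins are typical and all cuts have at most $T$ misses. We work on this event.

Let $c\in\mathcal H$ contain $S$. We claim that $c\cap G\in\mathcal C$ in every round. If this holds in the current round, then $c\cap G$ has score zero. By Lemma 5.6(2), it contains a set of $\nu$-weight at least $\Lambda$. Every $P\subseteq G$ with $Z(P)<\Lambda$ is then contained in $c$. This applies to the selected pin, which proves the claim for the next round. In the last round it applies to each point of $O$. Hence $O\subseteq\langle S\rangle$.

The cuts remove at most $sT$ entries. In the last round, let $Q\subseteq G$ be the intersection of the net sets with at most $T$ misses. By Lemma 4.1(1), $Q$ misses at most $sT$ of the remaining entries. By (1), every $x\in Q$ has $Z(\{x\})\le1$, so $Q\subseteq O$. ∎

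### 5.4 Privacy

Let $S$ and $S'$ differ by the insertion or deletion of one entry $y$. We compare one round on the two inputs from the same state $(G,\mathcal C)$, and use primes for quantities computed from $S'$. If $y\notin G$, the two rounds are identical, so assume $y\in G$. Define
$$
\pi(P)=\frac{\nu(\{F:P\not\subseteq F,\ y\notin F\})}{Z(P)},\qquad
\bar\pi=\frac1\Omega\sum_P\omega(P)\pi(P),
$$
with $\pi(P)=0$ when $Z(P)=0$. On input $S$, the round removes $y$ from the domain with probability $\bar\pi$. Conditioned on the pin $P$, it does so with probability $\pi(P)$.

The *outcome* of a round is a pair $(P,F)$, an abort, or a stop together with the set $O$.

**Lemma 5.10.** *On input $S$, with probability at least $1-7\kappa$, the outcome $o$ satisfies*
$$
\ln\frac{\Pr_S[o]}{\Pr_{S'}[o]}\le12\eta\,\pi(P)+8\eta\,\bar\pi+\eta\,\mathbf 1[y\notin F]+24\kappa .
$$
*For a stop, the terms involving $P$ and $F$ are omitted.*

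*Proof.* We first compare $Z$ and $Z'$. On the common support of $\nu$ and $\nu'$, the weights agree when $y\in F$ and have ratio $e^{\pm\eta}$ otherwise. Fix $P$, and apply Lemma 5.6(3) to $\{F:P\not\subseteq F\}$. The sets outside the common support contribute at most $\kappa Z'(P)$ to $Z(P)$, and at most $\kappa Z(P)$ to $Z'(P)$. Hence $Z'(P)\le(e^\eta+\kappa)Z(P)\le2Z(P)$, and
$$
|Z'(P)-Z(P)|\le v(P)Z(P),\qquad\text{where } v(P)=2\eta\pi(P)+2\kappa\le\tfrac14. \tag{2}
$$

Next we compare $\omega$ and $\omega'$. By (2), the two dual scores differ by at most one, and $|\omega'(P)-\omega(P)|\le2v(P)\omega(P)$ on the common support. Write $|\omega|$ for total mass. By Lemma 5.6(3), the masses of $\omega$ and $\omega'$ outside the common support are at most $\kappa|\omega'|$ and $\kappa|\omega|$, respectively. Hence $|\omega'|\le2|\omega|$, and
$$
|\Omega'-\Omega|\le\sum_P2v(P)\omega(P)+2\kappa|\omega|\le(4\eta\bar\pi+6\kappa)\Omega. \tag{3}
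$$

We exclude four kinds of outcomes.

- The pin lies outside the support of $\omega'$. This has probability at most $2\kappa$.
- The cut lies outside the support of $\nu'$. This has probability at most $2\kappa$.
- The round aborts. This has probability at most $\kappa$.
- The round stops and $O\ne O'$. Then (2) gives a point $x$ with $Z(\{x\})\in[4/5,4/3]$. Applying Lemma 5.6(2) to the dual concept $\{x\}^\perp$ yields $|\omega|\ge1/2$. So this outcome has probability at most $2\kappa$.

For any remaining pair,
$$
\frac{\Pr_S[(P,F)]}{\Pr_{S'}[(P,F)]}
=\frac{\omega(P)}{\omega'(P)}\cdot\frac{Z'(P)}{Z(P)}\cdot\frac{\Omega'}{\Omega}\cdot\frac{\nu(F)}{\nu'(F)} .
$$
Recall that $|\ln(1+t)|\le2|t|$ for $|t|\le1/2$. The logarithms of the four factors are then at most $4v(P)$, $2v(P)$, $8\eta\bar\pi+12\kappa$, and $\eta\mathbf 1[y\notin F]$. Their sum is the claimed bound. For a remaining stop, the ratio is $\Omega'/\Omega$, and (3) applies. ∎

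*Proof of Theorem 5.1.* The final check guarantees $h\subseteq\langle S\rangle$. Lemma 5.9 gives the bound on misses, since $T=O(\eta^{-1}D\log(nsD/\kappa))$.

For privacy, consider the full sequence of outcomes on input $S$. There are at most $s+1$ rounds. Only those up to and including the removal of $y$ contribute to the likelihood ratio. Put $u=\ln(12/\delta)$. Apply Lemma 3.4 twice, once conditioning on the earlier rounds, and once conditioning also on the result of the current Step 3. Except with probability $\delta/6$, the sums of $\bar\pi$ and of $\pi(P)$ over these rounds are each at most $1+u$. The indicators in Lemma 5.10 sum to at most one.

Thus, except with probability $\delta/6+7(s+1)\kappa\le\delta/4$, the logarithm of the likelihood ratio is at most
$$
20\eta(1+u)+\eta+24(s+1)\kappa\le\varepsilon/2 .
$$
This holds for both insertions and deletions. A replacement is one of each, so $O$ is $(\varepsilon,(1+e^{1/2})\delta/4)$-differentially private.

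On every input, the final check alters the output $\langle O\rangle$ with probability at most $2(s+1)\kappa$. This adds at most $2(1+e)(s+1)\kappa$ to the second privacy parameter, which remains below $\delta$. ∎

### 5.5 Avoiding the Dual Dimension

The second algorithm uses no pins. It intersects a random subfamily of the net, and its analysis is a sampling argument in the style of Clarkson and Shor [CS89].

**Theorem 5.11.** *Under the assumptions of Theorem 1.4, the conclusion of Theorem 5.1 holds with*
$$
\operatorname{miss}_S(h)=O\left(\frac{sd\,(s+\log(1/\delta))}{\varepsilon}\log\frac{nsd}{\beta\varepsilon\delta}\right).
$$

*Proof.* Set $D=d$ and $\eta=\varepsilon/(5s+4\ln(2/\delta))$, and define the other parameters as before. Construct $\nu$ from $\mathcal H$ and $S$ as in Step 1. Draw a Poisson process of intensity $\nu$, and let $I$ be the intersection of the sets drawn. Return $I$ if $I\subseteq\langle S\rangle$, and $\langle\varnothing\rangle$ otherwise.

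We first prove utility. Except with probability $(n+1)We^{-\Lambda}\le\kappa$, every set of weight at least $\Lambda$ is drawn. Then $I\subseteq\langle S\rangle$ by Lemma 5.6(2). By (1), except with probability $\kappa$, every set drawn has at most $T$ misses. Then $\operatorname{miss}_S(I)\le sT$ by Lemma 4.1(1).

For privacy, let $I_\lambda$ denote the intersection drawn with a finitely supported intensity $\lambda$. For a closed set $E$, let $\Pi_\lambda(E)$ be the probability that the drawn supersets of $E$ intersect in exactly $E$. Independence gives
$$
\Pr[I_\lambda=E]=e^{-Z_\lambda(E)}\,\Pi_\lambda(E).
$$
The quantity $\Pi_\lambda(E)$ is increasing in $\lambda$. At most $s$ draws witness its event, so thinning gives $\Pi_{\theta\lambda}(E)\ge\theta^s\Pi_\lambda(E)$ for $0<\theta\le1$. Summing $\Pr[I_{\lambda/2}=E]$ over $E$, we obtain
$$
\mathbb E\,e^{Z_\lambda(I_\lambda)/2}\le2^s. \tag{4}
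$$

Let $S,S'$ differ in one entry, and let $\lambda,\lambda'$ be the restrictions of $\nu,\nu'$ to their common support. Their weights have ratios in $[e^{-\eta},e^\eta]$. Therefore
$$
\Pr[I_\lambda=E]\le e^{2\eta Z_\lambda(E)+\eta s}\Pr[I_{\lambda'}=E].
$$
By (4) and Markov's inequality, $Z_\lambda(I_\lambda)\le2s+2\ln(2/\delta)$ except with probability $\delta/2$. In that case the exponent is at most $\varepsilon$.

It remains to restore the sets outside the common support. As in Lemma 5.10, stability gives $Z_\nu-Z_\lambda\le\kappa Z_{\nu'}\le2\kappa Z_\nu$, and hence $Z_\nu-Z_\lambda\le4\kappa Z_\lambda$. Adding independent draws of intensity $\nu-\lambda$ therefore changes $I_\lambda$ with probability at most $4\kappa\,\mathbb EZ_\lambda(I_\lambda)\le8s\kappa$, by (4) and Jensen's inequality. The same holds on $S'$. Including the final check, the second privacy parameter is at most $\delta/2+(1+e)(8s+1)\kappa\le\delta$. ∎

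### 5.6 Generalization

*Proof of Theorems 1.2 and 1.4.* Run the algorithm of Theorem 5.1 or 5.11 with failure probability $\beta/2$. Its output is a closed subset of $\langle S\rangle$, and so lies in the target.

Closed sets have VC dimension at most $s$ by Lemma 4.1. The relative deviation bound for VC classes [AST93] gives, with probability at least $1-\beta/2$ and simultaneously for all closed $h$,
$$
\mu(\mathcal X\setminus h)\le\frac{2\operatorname{miss}_S(h)}{n}+O\left(\frac{s\log(2n)+\log(1/\beta)}{n}\right).
$$
The right side is at most $\alpha$ once $n$ reaches the stated sample size. ∎

## 6 Lower Bound

We first show that both finiteness conditions in Theorem 1.1 are necessary. We then construct the class of Theorem 1.3.

### 6.1 Two Obstructions

The first obstruction is known and does not involve privacy. We include its short proof.

**Lemma 6.1.** *A class with infinite positive star number has no $(1/4,1/4)$-learner.*

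*Proof.* Given the sample size $n$, take a star of size $k\ge\max(6,4n)$. Choose $i$ uniformly, let the target be $c_i$, and let $\mu$ be uniform on the other $k-1$ points. Conditioned on the sample and the output $h$, the point $x_i$ is uniform among the unseen points of the star. There are at least $3k/4$ of them.

If $h$ contains at least half of these points, then $h\not\subseteq c_i$ with probability at least $1/2$. Otherwise, $h$ misses more than $3k/8-1\ge(k-1)/4$ points of the support. In both cases the learner fails with probability at least $1/2$. ∎

For the second obstruction we use two results from [ALMM19].

- A class of infinite Littlestone dimension contains, for every $N$, points $x_0,\dots,x_N$ and concepts $c_0,\dots,c_N$ with $x_i\in c_j$ exactly when $i\le j$.
- For some constant $a>0$, a $(0.1,a/(n^2\log n))$-differentially private PAC learner for thresholds on $N$ points, with error and failure probability $1/16$, needs $n=\Omega(\log^*N)$ examples. This includes improper learners.

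**Lemma 6.2.** *A class of infinite Littlestone dimension is not privately learnable from positive examples.*

*Proof.* Suppose that it has a $(0.1,n^{-3})$-differentially private $(1/16,1/16)$-learner for a sufficiently large $n$. Given a labeled threshold sample on $x_1,\dots,x_N$, replace every negative example by $x_0$ and run this learner. The replacement preserves privacy and produces independent positive examples of the target. A successful output has no false positives and misses at most $1/16$ of the original distribution. We obtain a private threshold learner with the same $n$ for every $N$, a contradiction. ∎

### 6.2 Replaceable Chains

We use the following existence theorem. Related finite complexes were constructed by Januszkiewicz and Świątkowski [JŚ06].

**Theorem 6.3 (Otto [Ott12]).** *For every finite hypergraph with at least one hyperedge and every integer $N$, there are a finite hypergraph with at least one hyperedge, called its cover, and a map $p$ from the vertices of the cover to those of the original, with the following properties.*

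1. *Every hyperedge of the cover is mapped bijectively onto an original hyperedge.*
2. *For every hyperedge $\hat e$ of the cover and every original hyperedge $f$, the cover has a hyperedge $\hat f$ with $p(\hat f)=f$ and $p(\hat e\cap\hat f)=p(\hat e)\cap f$.*
3. *The graph joining distinct vertices of the cover that share a hyperedge has no induced cycle of length between $4$ and $N$.*

Fix $m\ge1$. For each integer $\Delta\ge2$, apply the theorem with $N=6m$ to the complete $m$-partite, $m$-uniform hypergraph with parts of size $\Delta$. Each vertex of the cover inherits a *level* in $\{1,\dots,m\}$. We call the hyperedges of the cover *flags*, and denote their set by $\Phi_\Delta$. A flag has one vertex at each level.

The *alternatives* at level $i$ of a flag are the vertices that complete its other $m-1$ vertices to a member of $\Phi_\Delta$. By property (2), there are at least $\Delta$ alternatives, including the vertex already present.

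Let $\Gamma$ be the disjoint union of the resulting graphs over all $\Delta$, and let $V$ be its vertex set. Write $u\le v$ if $\Gamma$ has a path from $u$ to $v$, possibly of length zero, along which the levels strictly increase. This is a partial order in which every flag is a chain.

The next lemma is a local form of the fact that dismantlable lattices contain no crowns [KR74].

**Lemma 6.4.** *The order on $V$ has the following properties.*

1. *There are no $x_1,x_2,x_3,y_1,y_2,y_3$ with $x_i\le y_j$ exactly when $i\ne j$.*
2. *Every nonempty set with an upper bound has a least upper bound, called its join. The same holds for lower bounds.*

*Proof.* We prove (1) together with the following interpolation property: if $x_1,x_2\le y_1,y_2$, then some $z$ satisfies $x_1,x_2\le z\le y_1,y_2$.

The comparabilities in either statement are witnessed by at most six paths, with at most $6m$ vertices in total. These vertices induce a chordal subgraph. Its own order retains the witnessed comparabilities and is contained in the order of $\Gamma$. It therefore suffices to prove both statements for finite chordal graphs in which adjacent vertices have different levels.

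We use induction on the number of vertices. A nonempty chordal graph has a vertex $v$ whose neighbors form a clique. Deleting $v$ does not change the order on the other vertices, because a path through $v$ can skip it. Let $v^+$ be the lowest neighbor above $v$, and let $v^-$ be the highest neighbor below $v$, when these exist. Since the neighbors form a clique, $v<y$ implies $v^+\le y$, and $x<v$ implies $x\le v^-$.

In a configuration violating (1), the six vertices are distinct. For instance, $x_1=y_2$ would give $x_3\le y_3$. If $v=x_i$, replace it by $v^+$. If $v=y_i$, replace it by $v^-$. In every case we obtain a violating configuration without $v$, contrary to the induction hypothesis.

Interpolation is immediate when two of the four vertices coincide. Otherwise, make the same replacement if necessary and apply the induction hypothesis. The resulting $z$ also works for the original four vertices.

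Finally, the components of $\Gamma$ are finite. By interpolation, a minimal common upper bound of two vertices lies below all their common upper bounds. This gives joins of pairs, and then of all bounded nonempty sets. Lower bounds are symmetric. ∎

For $k\ge1$, define a class on $\mathcal X=\{\star\}\cup(V\times\{1,\dots,k\})$ by
$$
c_{v,j}=\mathcal X\setminus\{(u,j):u\not\le v\},\qquad
\mathcal H_{k,m}=\{c_{v,j}:v\in V,\ 1\le j\le k\}.
$$

**Lemma 6.5.** *The class $\mathcal H_{k,m}$ has positive star number at most $2k$. Both it and its dual have Littlestone dimension at most $m+1$.*

*Proof.* In a star, each point lies in the copy of $V$ restricted by its own concept. By Lemma 6.4(1), each copy accounts for at most two pairs.

Consider an online learner that predicts $1$ until its first mistake. This mistake reveals the restricted copy. Within that copy, the learner then predicts $1$ exactly on the vertices below or equal to the join of the positive examples seen there, and predicts $0$ if there are none. Each further mistake creates this join or raises its level. So there are at most $m+1$ mistakes.

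For the dual, the first mistake of the all-one prediction reveals the copy containing the unknown point. The same strategy then applies with the order reversed. ∎

### 6.3 Tracing

**Lemma 6.6.** *Let $\alpha,\beta\le1/4$ and $\delta\le(\varepsilon/(20m))^2$. Every $(\varepsilon,\delta)$-differentially private $(\alpha,\beta)$-learner for $\mathcal H_{k,m}$ has sample size*
$$
n>\frac{km\ln(1/\delta)}{60\,\alpha\varepsilon}.
$$

*Proof.* Suppose otherwise, and take $\Delta\ge20m/\sqrt\delta$. For each $j\le k$, independently choose a uniform flag $(x_{j,1},\dots,x_{j,m})\in\Phi_\Delta$. Let $\mu$ give mass $4\alpha/(km)$ to each point $(x_{j,i},j)$, and the remaining mass to $\star$. This distribution is supported on each of the $k$ concepts $c_{x_{j,m},j}$.

Let $h$ be the output, and put $h_j=\{u:(u,j)\in h\}$. Call copy $j$ *solved* if $h_j$ is nonempty and has $x_{j,m}$ as an upper bound. An output of error at most $\alpha$ meets at least $3k/4$ copies. For each $j$, the output lies in $c_{x_{j,m},j}$ with probability at least $3/4$. Hence some fixed copy $j$ is solved with probability at least $9/16-1/4=5/16$.

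Call level $i$ *exposed* if $h_j$ is nonempty, has a join $z$, and $x_{j,i}$ is the only alternative $u$ at level $i$ with $u\le z$. We claim that a solved copy has an exposed level.

Here we need $h_j$ to contain a vertex of the flag. The preceding count provides this, because $\mu$ gives no mass to the other vertices of the copy. We therefore add this requirement to the definition of a solved copy, and the bound $5/16$ still holds.

Take the largest $i$ with $x_{j,i}\le z$. If $i=m$, then $z=x_{j,m}$, and level $m$ is exposed. If $i<m$, suppose that another alternative $u$ satisfies $u\le z$. Both $u$ and $x_{j,i}$ lie below $x_{j,i+1}$. Their join has level at least $i+1$, so it equals $x_{j,i+1}$. Then $x_{j,i+1}\le z$, contradicting the choice of $i$. This proves the claim.

We now bound the probability of exposure. Generate the sample by first drawing $n$ indices, each equal to $\star$ or to a pair $(j',i')$, independently of the flags. Let $n_i$ count the occurrences of $(j,i)$, and put $g=\lfloor\ln(1/\delta)/(2\varepsilon)\rfloor$. Our assumption on $n$ gives $\mathbb En_i\le(g+1)/e^2$. The binomial tail bound then yields
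$$
\Pr[n_i>g]\le e^{-(g+1)}\le\sqrt\delta\le\frac1{20m}.
$$

Condition on indices with $n_i\le g$, and on all flag vertices except $x_{j,i}$. Then $x_{j,i}$ is uniform on its set $U$ of at least $\Delta$ alternatives. For $u\in U$, let $S_u$ be the sample obtained when $x_{j,i}=u$. Let $E_u$ be the event that $h_j$ is nonempty and has a join $z$, and that $u$ is the only member of $U$ with $u\le z$. These events are disjoint.

Fix $u_0\in U$. The samples $S_u$ and $S_{u_0}$ differ in at most $g$ entries, so group privacy gives
$$
\Pr[\mathcal A(S_u)\in E_u]\le e^{g\varepsilon}\left(\Pr[\mathcal A(S_{u_0})\in E_u]+\frac\delta\varepsilon\right).
$$
Average over $u$ and use $e^{g\varepsilon}\le\delta^{-1/2}$. Level $i$ is exposed with conditional probability at most
$$
\frac1{\Delta\sqrt\delta}+\frac{\sqrt\delta}{\varepsilon}\le\frac1{10m}.
$$
Adding the tail bound and summing over the levels, copy $j$ is solved with probability at most $3/20<5/16$. This is a contradiction. ∎

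### 6.4 Wrapping Up

*Proof of Theorem 1.1.* Necessity follows from Lemmas 6.1 and 6.2. For sufficiency, apply Theorem 1.4 with $\varepsilon=0.1$ and $\delta=n^{-3}$. For a fixed class and fixed $\alpha,\beta$, the required sample size is $O(\log^2n)$, which is at most $n$ for all large $n$. ∎

*Proof of Theorem 1.3.* Take $k=\lfloor s/2\rfloor$ and $m=D-1$, and apply Lemmas 6.5 and 6.6. ∎

## 7 Discussion

A class that is learnable from positive examples, and is also privately learnable from labeled examples, can be learned under both restrictions at once. In the worst case, the two sample costs multiply.

**Connection to private generation.** Theorems 5.1 and 5.11 need no distributional assumption. From any dataset, they privately release a set that lies in every concept consistent with the data. With high probability, this set contains all but a number of entries that grows only logarithmically with $n$ for fixed privacy parameters. Any number of points can then be generated from it, with no hallucinations and no further privacy loss.

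**Remaining gap.** Theorems 1.2 and 1.3 differ by one logarithmic factor. If only the Littlestone dimension $d$ of the class is bounded, and not that of its dual, our results place the dependence on $s$ and $d$ between $\Omega(sd)$ and $\widetilde O(s^2d)$. The dual dimension enters Algorithm 1 only through the selection of pins. We do not know whether $\widetilde O(sd)$ examples always suffice.
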